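# Optimal secrecy of non-linear network codes over the one-hop relay network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a single transmission of a uniform $d$-valued message over the one-hop relay network, where every edge carries one of $d$ symbols and the relay is deterministic. Hayashi and Cai showed that, for $d\ge3$, a non-linear code keeps the success probability of an active eavesdropper below one. For their systematic codes, this probability exceeds $1/2$. We prove that its minimum over all codes is exactly
$$\min\Big\{\frac1{\lfloor\sqrt d\rfloor},\frac{\lceil\sqrt d\rceil}{d}\Big\}$$
for every $d\ge2$, whether or not the eavesdropper chooses her second edge adaptively. Among codes in which each first-level symbol alone is independent of the message, we determine the optimum of every Schur-concave leakage measure against these attacks, in terms of integer partitions. In particular, the leaked information can be reduced to $\frac12\log d+O(d^{-1/2})$, which asymptotically meets the known lower bound. Finally, over a chain of $c$ two-edge levels with deterministic relays, imperfect security against adaptive and active attacks is possible if and only if $d>2^{c-1}$.

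## I. Introduction

An adversary who controls an edge of a network can overwrite the symbol on it as well as read it. Secure network coding began with the passive wiretap model of Cai and Yeung [1]. Overwriting gives the adversary, Eve, no extra information when the code is linear [2], but it can do so when the code is non-linear.

Hayashi and Cai [3] studied this effect on the one-hop relay network. Two edges lead from Alice to a deterministic relay, two edges lead from the relay to Bob, and Eve attacks one edge in each level. The message and the edge symbols all take $d$ values. A code is *imperfectly secure* when Eve cannot recover the message with probability one. No scalar linear code over a finite field has this property. The main result [3, Theorem 3] is that a non-linear code has it against active attacks for every $d\ge3$. The proof uses anti-Latin squares, that is, matrices with a repeated symbol in every row and column.

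Hayashi [4] showed that these codes also resist adaptive attacks. Aoyama, Hasegawa, Hayashi, and Sagara [5] expressed the maximum number of mutually orthogonal anti-Latin squares through the corresponding number for Latin squares. Niu, Hao, Ge, and Tian [6] treated relays with more inputs. The conditions imposed on the squares and hypercubes in [4]–[6] ensure only that Eve sometimes fails. Two issues therefore remain.

The first is how often Eve can be made to fail. Against the systematic codes of [3], she succeeds with probability $(\lfloor d/2\rfloor+1)/d>1/2$. These codes leak $\frac12\log d+\frac12+o(1)$ bits, whereas the lower bound in [3] is $\frac12\log d$. More is known when $d$ is a square. The vector linear code of Cai and Hayashi [7], in the form given in [4, Section 9], attains success probability $1/\sqrt d$ and leakage $\frac12\log d$ if the key delivered to the relay is counted as part of the message. This code depends on splitting each symbol into two equal halves.

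The second issue, raised in [3], is single transmission over more than two levels. The capacity formula of [7] covers such networks, but it concerns repeated use.

We establish three facts.

1. For every $d\ge2$, the least success probability against active attacks is
$$\theta_d:=\min\Big\{\frac1{\lfloor\sqrt d\rfloor},\frac{\lceil\sqrt d\rceil}{d}\Big\}.$$
It is unchanged when Eve is also adaptive. This is our main result (Theorem 2). Since $\theta_2=1$ and $\theta_d<1$ for $d\ge3$, it contains both the binary impossibility result and the existence theorem of [3].
2. When each first-level symbol alone is required to be independent of the message, one explicit family of codes contains an optimal code against active attacks for every Schur-concave measure (Theorem 1). This family asymptotically closes the half-bit gap above.
3. With $c$ levels of two edges, the threshold for imperfect security against adaptive and active attacks is $d=2^{c-1}+1$ (Theorem 3).

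**Table I. Comparison with existing results for single transmission (two levels in the first two rows)**

| | Codes of [3], [4] | This paper |
|---|---|---|
| Success probability, active attack | $(\lfloor d/2\rfloor+1)/d$ | $\theta_d$, optimal for every $d$ |
| Leaked information | $\frac12\log d+\frac12+o(1)$ | $\frac12\log d+O(d^{-1/2})$ |
| Imperfect security, adaptive and active attack | $c=2$: iff $d\ge3$ | $c\ge2$: iff $d>2^{c-1}$ |

Two classical ideas are used: the necessary condition in the Gale–Ryser theorem [8], [9], and the prolongation of a Latin square along transversals [10]. We prove what we need of both.

Section II fixes the model. Section III treats encoders that hide the message in the first level, and Section IV treats arbitrary encoders. Section V turns to several relays.

## II. Formulation

Let $\mathcal X$ be a set of size $d\ge2$. Only its size matters, so it may be $\mathbb Z_d$ or a finite field. The message $M$ is uniform on $\mathcal X$, and logarithms have base 2.

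A *code* $(\phi,\varphi,\psi)$ has three parts. The stochastic encoder $\phi$ maps $M$ to the symbols $(Y_1,Y_2)\in\mathcal X^2$ on the edges $e(1),e(2)$. The deterministic relay function $\varphi=(\varphi^{(3)},\varphi^{(4)}):\mathcal X^2\to\mathcal X^2$ produces the symbols $(Y_3,Y_4)$ on $e(3),e(4)$. The decoder is a function $\psi:\mathcal X^2\to\mathcal X$. As in [3], we require that
$$\psi(\varphi(Y_1,Y_2))=M\quad\text{with probability one}.\tag{1}$$
We view $\varphi^{(3)}$ and $\varphi^{(4)}$ as matrices with row index $Y_1$ and column index $Y_2$. A *line* is a row or a column.

Eve reads $e(i)$ and then $e(j)$, where $i\in\{1,2\}$ and $j\in\{3,4\}$.

- In a *passive attack*, $i$ and $j$ are fixed in advance and she changes nothing.
- In an *active attack*, $i$ and $j$ are fixed in advance, and she may replace $Y_i$ by any function of $Y_i$ before it reaches the relay.
- In an *adaptive and active attack*, she may in addition choose $j$ as a function of $Y_i$.

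The first two models are those of [3]. Private randomness only lets Eve average over deterministic attacks, so we consider deterministic ones. The *success probability* of a code in a given model is the largest probability with which Eve can guess $M$ from her observations.

## III. Analysis with hiding encoders

We call a code *hiding* when each of $Y_1$ and $Y_2$ is independent of $M$. The encoder used in [3] is an example:
$$Y_1=M+L,\qquad Y_2=L,\tag{2}$$
where $L$ is uniform on $\mathbb Z_d$ and independent of $M$.

Take a hiding code and a value $x$ of $Y_1$ of positive probability. Given $Y_1=x$, the message is uniform on $d$ values and is a function of $Y_2$ by (1). Hence this function is a bijection, and $Y_2$ is conditionally uniform. The same holds with $Y_1$ and $Y_2$ exchanged. Thus every hiding code has the following property.

**(H)** The pair $(Y_1,Y_2)$ is uniform on $\mathcal X^2$, and $\psi\circ\varphi$ is bijective on every line.

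The *profile* of a line of $\varphi^{(j)}$ is the partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $d$ that lists the multiplicities of its symbols. The conjugate partition $\lambda'$ is given by $\lambda'_u=|\{l:\lambda_l\ge u\}|$. We write $\mu\preceq\lambda$ when $\mu_1+\dots+\mu_u\le\lambda_1+\dots+\lambda_u$ for all $u$. A real function $F$ on the partitions of $d$ is *Schur-concave* when $\mu\preceq\lambda$ implies $F(\mu)\ge F(\lambda)$.

Eve's replacement and her second edge select a line of $\varphi^{(3)}$ or $\varphi^{(4)}$, say of profile $\lambda$. By (H), her second observation divides the $d$ equally likely messages into classes of sizes $\lambda_1,\lambda_2,\dots$. We define the *$F$-leakage* of the attack as the average of $F(\lambda)$ over her first observation. The Schur-concave functions
$$\frac{\lambda'_1}{d},\qquad \sum_l\frac{\lambda_l}{d}\log\frac d{\lambda_l},\qquad 2-2\sum_l\frac{\lambda_l^2}{d^2}$$
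give, respectively, the success probability, the mutual information between $M$ and her observations, and the $l_1$ measure of [3].

**Theorem 1.** *Let $d\ge2$ and let $F$ be Schur-concave. The minimum over hiding codes of the largest $F$-leakage of an active attack is*
$$\min_\lambda\max\{F(\lambda),F(\lambda')\},\tag{3}$$
*where $\lambda$ runs over the partitions of $d$. The same holds for adaptive and active attacks.*

### A. Construction from a partition

**Lemma 1.** *For every partition $\lambda$ of $d$, there is a code with encoder (2) in which every line of $\varphi^{(3)}$ and $\varphi^{(4)}$ has profile $\lambda$ or $\lambda'$.*

*Proof.* Cut $\{0,\dots,d-1\}$ into intervals of lengths $\lambda_1,\lambda_2,\dots$. Given $(x,y)\in\mathbb Z_d^2$, let $m\in\{0,\dots,d-1\}$ represent $x-y$, and let $[p,q]$ be the interval containing $m$. Define, modulo $d$,
$$\varphi^{(3)}(x,y):=x-p=y+(m-p),\qquad \varphi^{(4)}(x,y):=y+q=x+(q-m).\tag{4}$$
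Then $Y_4-Y_3=p+q-M$ is the mirror image of $M$ in its interval. Bob finds the interval containing this value and reflects the value back, so (1) holds.

Along any line, $m$ takes each value once. The endpoints $p$ and $q$ each identify the interval, so their multiplicities are $\lambda_1,\lambda_2,\dots$. Each of $m-p$ and $q-m$ takes the value $u-1$ once in every interval of length at least $u$, hence $\lambda'_u$ times in total. The claim follows from (4). ∎

Lemma 1 shows that (3) is attained even against adaptive and active attacks.

### B. Lower bound

Take any hiding code and any row $z$. Let $\lambda$ and $\mu$ be the profiles of this row in $\varphi^{(3)}$ and $\varphi^{(4)}$. By (H), the $d$ pairs $\varphi(z,y)$ are distinct. So, within the row, a symbol class of $\varphi^{(3)}$ meets a symbol class of $\varphi^{(4)}$ in at most one position. Therefore
$$\mu_1+\dots+\mu_u\le\sum_l\min\{\lambda_l,u\}=\lambda'_1+\dots+\lambda'_u ,$$
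which is the Gale–Ryser condition $\mu\preceq\lambda'$.

Let Eve always replace $Y_1$ by $z$. Reading $e(3)$ gives leakage $F(\lambda)$, and reading $e(4)$ gives $F(\mu)\ge F(\lambda')$. Both attacks fix their edges in advance. This completes the proof of Theorem 1. ∎

### C. Success probability and leaked information

**Corollary 1.** *Against active attacks, adaptive or not, the least success probability of a hiding code is $\lceil\sqrt d\rceil/d$. It is attained by a code that leaks at most $\log\lceil\sqrt d\rceil$ bits under every adaptive and active attack.*

*Proof.* Put $K=\lceil\sqrt d\rceil$. Every partition of $d$ satisfies $\lambda_1\lambda_1'\ge d$, so $\max\{\lambda_1,\lambda_1'\}\ge K$. Since $d\le K^2$, some partition has at most $K$ parts, each of size at most $K$. In its code, every line of either matrix contains at most $K$ symbols, so its entropy is at most $\log K$. ∎

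By [3, Lemma 3], every code satisfies $I(M;Y_iY_3)+I(M;Y_iY_4)\ge\log d$ for $i=1,2$. Hence, in each of the three attack models, the least worst-case leaked information over all codes lies between $\frac12\log d$ and $\frac12\log d+\log(1+d^{-1/2})$.

For comparison, the lines of the systematic codes in [3, Section V] have the hook profile $(\lfloor d/2\rfloor+1,1,\dots,1)$ or its conjugate. This gives the values in Table I.

## IV. Analysis with arbitrary encoders

An encoder may let the first level reveal a little in order to make the second level reveal less. The following theorem determines exactly how much this helps.

**Theorem 2.** *For every $d\ge2$, the minimum over all codes of the success probability against active attacks is $\theta_d$. The minimum against adaptive and active attacks is also $\theta_d$.*

Throughout this section, we put
$$k:=\lfloor\sqrt d\rfloor,\qquad D:=\frac1{\theta_d}=\max\Big\{k,\frac d{k+1}\Big\}.$$
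In particular, $D\ge k$ and $D(k+1)\ge d$.

### A. Construction of an optimal code

If $d=k^2$ or $d\ge k^2+k$, then $\theta_d=\lceil\sqrt d\rceil/d$, and Corollary 1 provides the code. The next lemma covers the other values of $d$.

**Lemma 2.** *Let $d=k^2+r$ with $1\le r<k$. There is a code whose success probability against adaptive and active attacks is at most $1/k$.*

*Proof.* Let $V=\mathbb Z_k^2$ and $\mathcal X=V\cup\{\infty_0,\dots,\infty_{r-1}\}$. The indices $s,t$ run over $\{0,\dots,r-1\}$. We write $\langle u\rangle$ for the remainder of an integer $u$ modulo $r$. Inside these brackets, an element of $\mathbb Z_k$ stands for its representative in $\{0,\dots,k-1\}$.

**Step (1): the relay.** Define $\rho:\mathcal X^2\to V^2$ as follows, where $x=(x_1,x_2)$ and $y=(y_1,y_2)$ lie in $V$:
$$\begin{aligned}
\rho(x,y)&=(x,y),\\
\rho(\infty_s,y)&=(y-(0,s),\,y),\\
\rho(x,\infty_t)&=(x,\,x+(0,\langle x_2+t\rangle)),\\
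\rho(\infty_s,\infty_t)&=(x,\,x+(0,s))\quad\text{with }x=(0,\langle s-t\rangle).
\end{aligned}$$
The relay computes $(x,y)=\rho(Y_1,Y_2)$ and sends $Y_3=(x_1,y_1)$ and $Y_4=(x_2,y_2)$. Thus Bob learns $\rho(Y_1,Y_2)$.

The images under $\rho$ of the row $x$, the column $y$, the row $\infty_s$, and the column $\infty_t$ are, respectively,
$$\{x\}\times V,\quad V\times\{y\},\quad \{(x,x+(0,s)):x\in V\},\quad\{(x,x+(0,\langle x_2+t\rangle)):x\in V\}.\tag{5}$$
Here $\rho(\infty_s,\infty_t)$ lies in both of the last two sets because $\langle\langle s-t\rangle+t\rangle=s$. On every set in (5), each of $(x_1,y_1)$ and $(x_2,y_2)$ takes exactly $k$ values. So every line of $\varphi^{(3)}$ and $\varphi^{(4)}$ contains exactly $k$ symbols.

**Step (2): the support of the encoder.** Let
$$R=\{(x,x+(0,s)):x\in V,\ 0\le s<r\}.$$
Let $S$ be $\mathcal X^2$ with $R$ and all pairs $(\infty_s,\infty_t)$ removed. For fixed $x$, the map $t\mapsto\langle x_2+t\rangle$ permutes $\{0,\dots,r-1\}$. It follows that $\rho$ maps the part of $S$ in any line bijectively onto the corresponding set in (5), which has $k^2$ elements. It also follows that each element of $R$ has two preimages in $S$, and each element of $V^2\setminus R$ has one.

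**Step (3): the messages.** For $(x,y)\in V^2$, put $\delta=y-x$ and
$$g(x,y):=(x_1+\delta_1+\delta_2,\ x_2-\delta_1)=(y_1+\delta_2,\ y_2-\delta_1-\delta_2).$$
The map $g$ is a bijection onto $V$ when any one of $x$, $y$, $\delta$ is fixed. On the last set in (5), it equals $(x_1+\langle x_2+t\rangle,x_2)$, which is again a bijection onto $V$.

Define $f(x,y):=\infty_s$ if $\delta=(1,s)$ with $0\le s<r$, and $f(x,y):=g(x,y)$ otherwise. Each $\infty_s$ occurs once on each of the first two sets in (5) and never on the last two. Hence $f$ is injective on every set in (5).

On $V^2$, the function $f$ takes each value $\infty_s$ exactly $k^2$ times, never on $R$. It takes each value in $V$ exactly $k^2-r$ times, and $r$ of these occurrences lie in $R$. By Step (2), $f\circ\rho$ therefore takes every value in $\mathcal X$ exactly $k^2$ times on $S$.

Alice sends a uniformly chosen element of $S$ at which $f\circ\rho$ equals $M$, and Bob decodes by applying $f$. Then (1) holds, and $(Y_1,Y_2)$ is uniform on $S$.

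**Step (4): secrecy.** Given Eve's first observation, $M$ is uniform on $k^2$ values by Steps (2) and (3). Whatever replacement and second edge she then chooses, her second observation has at most $k$ possible values by Step (1). So her guess is correct with probability at most $k/k^2$. ∎

### B. Inequalities for passive attacks

We now fix an arbitrary code and show that some active attack, with edges fixed in advance, succeeds with probability at least $1/D$. The argument of Section III-B does not apply, because the relay inputs may be non-uniform and $\varphi$ need not be injective on any row.

For $j\in\{3,4\}$ and a row $z$, define the *excess*
$$h_j(z):=\sum_{\eta\in\mathcal X}\max\big\{|\{y:\varphi^{(j)}(z,y)=\eta\}|-k,\ 0\big\}.$$
Let $h^*$ be the least excess. Exchanging $e(3)$ and $e(4)$ if necessary, we fix a row $z$ with $h_4(z)=h^*$. We put $h:=\min\{h^*,D/2\}$.

Now fix a row $x$, and define
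$$w(y):=\Pr[Y_1=x,Y_2=y],\qquad W:=\sum_yw(y),\qquad v(\xi,\eta):=\sum_{y:\,\varphi(x,y)=(\xi,\eta)}w(y),$$
$$\alpha:=\sum_\xi\max_\eta v(\xi,\eta),\qquad \beta:=\sum_\eta\max_\xi v(\xi,\eta),\qquad \gamma:=\sum_\eta\ \max_{y:\,\varphi^{(4)}(z,y)=\eta}w(y).$$
An empty maximum is zero.

Suppose that Eve observes $Y_1=x$. She can read $e(3)$, guess $Y_4$, and apply $\psi$. This contributes at least $\alpha$ to her success probability. Reading $e(4)$ in the same way contributes at least $\beta$. She can also replace $x$ by $z$, read $e(4)$, guess $Y_2$, and apply $\psi(\varphi(x,\cdot))$. This contributes at least $\gamma$.

We decompose the weights into level sets. For $t\ge0$, we use the following numbers.

- $n$ is the number of pairs $(\xi,\eta)$ with $v(\xi,\eta)>t$.
- $a$ and $b$ are the numbers of distinct first and second coordinates of these pairs.
- $\nu$ is the number of columns $y$ with $w(y)>t$.
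- $m$ is the number of distinct symbols $\varphi^{(4)}(z,y)$ in these columns.

They are non-increasing, right-continuous step functions of $t$, and they vanish for $t\ge T:=\max v$. Integrating over $t$ gives
$$\int n=\int\nu=W,\qquad\int a=\alpha,\qquad\int b=\beta,\qquad\int m=\gamma.\tag{6}$$
The definitions also give
$$n\le\min\{ab,d\},\qquad \nu\le\min\{km+h^*,d\}.\tag{7}$$

**Lemma 3.** *At every $t$, the inequality*
$$ha+(D-h)b\ge n\tag{8}$$
*holds, except possibly when $h<D/2$ and $b\le k<a$.*

*Proof.* If $a,b\le k$, then $n\le k\min\{a,b\}\le D\min\{a,b\}$. If $a,b\ge k+1$, then $n\le d\le D\min\{a,b\}$. In both cases (8) follows.

Suppose that $a\le k<b$. For each of the $n$ pairs, choose one column at which $\varphi(x,\cdot)$ equals that pair. In the chosen columns, each symbol of $\varphi^{(4)}(x,\cdot)$ occurs at most $a\le k$ times. Hence $n\le d-h_4(x)\le d-h$. If $a+b\ge2k+1$, then
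$$ha+(D-h)b=h(a+b)+(D-2h)b\ge D(k+1)-h\ge n.$$
If $a+b\le2k$, then
$$n\le\frac{(a+b)^2}4\le\frac{D(a+b)}2\le ha+(D-h)b.$$

Finally, when $h=D/2$, inequality (8) is symmetric in $a$ and $b$. The case $b\le k<a$ then follows in the same way, with $h_3(x)$ in place of $h_4(x)$. ∎

### C. Lower bound for active attacks

The next lemma shows that the injection of $z$ makes up for the exceptional case of Lemma 3.

**Lemma 4.** *For every row $x$,*
$$h\alpha+(D-h)\max\{\beta,\gamma\}\ge W.\tag{9}$$

*Proof.* **Step (1): reductions.** If (8) holds for all $t$, we integrate it and obtain (9). So suppose that it fails at some $t_0$. By Lemma 3, $h=h^*<D/2$ is an integer, and $b\le k<a$ at $t_0$. If $h=0$, then (7) gives $\nu\le Dm$, so $W\le D\gamma$ and (9) holds. Hence we assume $h\ge1$.

Let $\tau>t_0$ be the number such that $a\ge k+1$ exactly when $t<\tau$. By monotonicity, $a,b\le k$ for all $t\ge\tau$.

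Call a column $y$ *heavy* if $w(y)>\tau$. We divide the $d$ columns into groups. Heavy columns with the same value of $\varphi(x,y)$ form one group, and every other column forms a group by itself. Write the number of groups as $d-s$. Let $\ell$ be the number of groups whose total $w$-weight exceeds $t$. Then $\int\ell=W$, and
$$n\le d-s\ \ \text{for all }t,\qquad \ell=\nu-s\ \ \text{for }t<\tau,\qquad \ell\le\min\{n,\nu+s\}\ \ \text{for }t\ge\tau.\tag{10}$$
The first relation holds because $\varphi(x,\cdot)$ is constant on each group. The second holds because only heavy columns have been merged. For the third, a group of weight above $\tau$ consists of heavy columns, and different such groups have different values of $\varphi(x,\cdot)$, so $\ell\le n$. Moreover, at most $s$ groups contain more than one column, so $\ell\le\nu+s$.

**Step (2): the case where $s=0$, or $b\ge k$ for all $t<\tau$.** We first check that $s\le D-h$. This is clear if $s=0$. Otherwise $b=k$ at $t_0$, and the failure of (8) there gives
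$$D(k+1)-s\ge d-s\ge n>h(k+1)+(D-h)k=Dk+h.$$

Thus the coefficients of
$$\Lambda:=ha+sb+(D-h-s)m$$
are non-negative and sum to $D$. We claim that $\Lambda\ge\ell$ for every $t$.

Let $t<\tau$, so that $a\ge k+1$ and $sb\ge sk$. If $m\ge k+1$, then $\Lambda\ge D(k+1)-s\ge\nu-s=\ell$. If $m\le k$, then $\Lambda\ge Dm+h\ge\nu\ge\ell$.

Let $t\ge\tau$. If $m\ge\min\{a,b\}$, then $\Lambda\ge D\min\{a,b\}\ge ab\ge n\ge\ell$. Otherwise $a,b\ge m+1$, and $\Lambda\ge Dm+h+s\ge\nu+s\ge\ell$.

Integrating gives $h\alpha+s\beta+(D-h-s)\gamma\ge W$, which implies (9).

**Step (3): the remaining case.** Now $s\ge1$, and $1\le b\le k-1$ at some $t<\tau$. Hence $k\ge2$, and $b\le k-1$ for all $t\ge\tau$. Put
$$\Delta_0:=h\alpha+(D-h)\beta-W=\int\big(ha+(D-h)b-n\big),$$
$$\Delta_1:=h\alpha+(D-h)\gamma-W=\int\big(ha+(D-h)m-\nu\big).$$
It suffices to show that a positive combination of $\Delta_0$ and $\Delta_1$ is non-negative.

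For $t<\tau$, the integrand of $\Delta_1$ is at least $h(a-k-1)$. This follows from $\nu\le D(k+1)$ when $m\ge k+1$, and from $\nu\le Dm+h$ when $m\le k$. For $\tau\le t<T$, the bound $m\ge(\nu-h)/D$ shows that the integrand is at least $\frac hD\big(D(a-1)+h-\nu\big)$. Also, (10) and $\int\nu=\int\ell$ give
$$\int_\tau^T\nu=\int_\tau^T\ell-s\tau\le\int_\tau^Tn-\tau .$$
Combining these three facts with $D(a-k-1)+1\ge a-k$ for $t<\tau$, we obtain
$$\frac Dh\Delta_1\ge\int_0^\tau(a-k)+\int_\tau^T\big(D(a-1)+h-n\big).$$
Consequently, $\Delta_0+(k-1)\frac Dh\Delta_1\ge\int_0^TJ$, where
$$J:=ha+(D-h)b-n+\begin{cases}(k-1)(a-k),&t<\tau,\\ (k-1)\big(D(a-1)+h-n\big),&\tau\le t<T.\end{cases}$$

It remains to check that $J\ge0$. If $t<\tau$ and $b\ge k+1$, this follows from Lemma 3. If $t<\tau$ and $b\le k$, then $h\ge1$ and $n\le ab$ give
$$ha+(D-h)b-n=Db+h(a-b)-n\ge kb+(a-k)-ab=-(a-k)(b-1),$$
so $J\ge(a-k)(k-b)\ge0$. If $\tau\le t<T$, then $a\ge1$ and $b\le k-1$. Using $D\ge k$ and $n\le ab$, we find
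$$\begin{aligned}J&\ge ha+(k-h)b+(k-1)\big(k(a-1)+h\big)-kab\\&=ha+(k-1-b)\big(k(a-1)+h\big)\ge0.\end{aligned}$$
Hence $\max\{\Delta_0,\Delta_1\}\ge0$, which is (9). ∎

*Proof of Theorem 2.* Let $P$ be the success probability of the code against active attacks. We now indicate the row by a subscript. The passive attack on $\{e(1),e(3)\}$ shows that $P\ge\sum_x\alpha_x$.

On $\{e(1),e(4)\}$, let Eve replace $x$ by $z$ exactly when $\gamma_x>\beta_x$. This attack shows that $P\ge\sum_x\max\{\beta_x,\gamma_x\}$. Since $h$ does not depend on $x$, summing (9) gives
$$DP=hP+(D-h)P\ge\sum_xW_x=1.$$
Thus $P\ge\theta_d$. The codes of Section IV-A have success probability at most $\theta_d$ against the larger class of adaptive and active attacks. So both minima equal $\theta_d$. ∎

**Remark 1.** The level sets also give a bound for passive attacks. By (7), we have $n\le D(a+b)/2$ whenever $a+b\ne2k+1$. When $a+b=2k+1$, we have $n\le\min\{d,k^2+k\}$. Integrating and summing over $x$, we find that every code admits a passive attack with success probability at least
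$$\min\Big\{\theta_d,\ \frac{2k+1}{2\min\{d,k^2+k\}}\Big\}.$$
This equals $\theta_d$ if $d\le k^2+k/2$ or $d>k^2+3k/2$. For these $d$, the passive optimum is therefore $\theta_d$ as well.

## V. Analysis with several relays

Consider a chain of $c\ge2$ levels, joined by $c-1$ deterministic relays $\mathcal X^2\to\mathcal X^2$. Each level has two edges. The message is uniform on $\mathcal X$, and Bob must recover it with probability one when no symbol is replaced.

Eve attacks one edge in each level, in order. In an adaptive and active attack, she reads the symbol on the chosen edge and may replace it. Each choice may depend on everything she has seen so far.

**Theorem 3.** *The chain with $c$ levels has a code that is imperfectly secure against adaptive and active attacks if and only if $d>2^{c-1}$.*

### A. Construction from lattice paths

Let $d>2^{c-1}$, $\mathcal X=\{0,\dots,d-1\}$, and $\Omega=\{0,\dots,2d-2\}$. For each level $i$, choose a path $\pi_i:\Omega\to\mathcal X^2$ from $(0,0)$ to $(d-1,d-1)$, each step of which increases one coordinate by one. We require its first $2^c$ steps to form $2^i$ straight runs of length $2^{c-i}$ in alternating directions. These runs end at $(2^{c-1},2^{c-1})\in\mathcal X^2$, so such a path exists.

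Alice chooses $\omega$ uniformly among the elements of $\Omega$ congruent to $M$ modulo $d$, and sends $\pi_1(\omega)$. The $i$th relay maps $\pi_i(\omega)$ to $\pi_{i+1}(\omega)$, and maps every pair off the path $\pi_i$ to $(0,0)$. The coordinates of $\pi_c(\omega)$ sum to $\omega$, so Bob decodes by adding his two symbols modulo $d$.

Fix an attack. Every $\omega\in\Omega$ has positive probability, so it suffices to find two values of $\omega$ that carry different messages and give Eve the same observations.

Put $I_0=\{0,\dots,2^c\}$. We construct nested intervals $I_i$, each indexing the $2^{c-i}+1$ points of one run of $\pi_i$. For all $\omega\in I_i$, Eve will have the same observations through level $i$ and will have changed no symbol before level $i$.

Suppose that $I_{i-1}$ has been constructed and that, on it, Eve changes nothing before level $i$. She selects the same edge in level $i$ for all $\omega\in I_{i-1}$. This interval covers two consecutive runs of $\pi_i$, and the symbol on the selected edge is constant on one of them. Let $I_i$ index that run. Since $|I_i|\le2^{c-1}+1\le d$, its elements carry distinct messages.

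Suppose that $i<c$ and that Eve now changes the symbol she has read. This shifts the run to a parallel line. At most one shifted point lies on $\pi_i$, because a monotone path cannot contain all four corners of a rectangle. Since $|I_i|\ge3$, two values of $\omega$ lead to the relay output $(0,0)$. All her later observations agree for these two values, as required.

If she changes nothing, we continue to the next level. If we reach level $c$, the two elements of $I_c$ are the required values. Hence the code is imperfectly secure.

### B. Attack for smaller alphabets

Let $d\le2^{c-1}$, and take any code. Eve changes no symbol. After her first observation, at most $d$ pairs of symbols in level 1 are consistent with what she has seen.

Suppose that at most $2^u$ pairs in level $i$ are consistent with her observations, where $u\ge1$. Their images under the relay form a set $G\subset\mathcal X^2$ with $|G|\le2^u$. Let $n_1$ and $n_2$ be the largest numbers of points of $G$ in a row and in a column. A row and a column share one point, so $n_1+n_2\le2^u+1$. Hence $\min\{n_1,n_2\}\le2^{u-1}$.

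By reading the corresponding edge, Eve leaves at most $2^{u-1}$ consistent pairs in level $i+1$. In level $c$, only one pair remains, and she applies Bob's decoder to it. This completes the proof of Theorem 3. ∎

## VI. Conclusion

For single transmission of a uniform message over the one-hop relay network with a deterministic relay, we have found the least success probability of an active eavesdropper for every alphabet size. Table II lists the first values. Hiding encoders are strictly suboptimal exactly when $k^2<d<k^2+k$ for some positive integer $k$.

**Table II. Success probability against active attacks**

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Systematic code of [3] | 2/3 | 3/4 | 3/5 | 2/3 | 4/7 | 5/8 | 5/9 | 3/5 |
| Best hiding code | 2/3 | 1/2 | 3/5 | 1/2 | 3/7 | 3/8 | 1/3 | 2/5 |
| Best code | 2/3 | 1/2 | 1/2 | 1/2 | 3/7 | 3/8 | 1/3 | 1/3 |

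Three questions are not settled here. The first is the exact passive optimum for $k^2+k/2<d\le k^2+3k/2$. The second is the exact minimum of the mutual information without the hiding condition, which we have located only to within $O(d^{-1/2})$. The third is the threshold for $c\ge3$ levels when Eve must fix all her edges in advance, since the attack in Section V-B is adaptive.
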